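# Exact Average Consensus With Relative-State-Dependent Measurement Noises: A Topology-Independent Speed Limit for Linear Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note asks how fast $N$ scalar first-order agents on a connected undirected graph can reach the exact average of their initial states. Each link carries an independent white noise whose intensity is at most $\sigma$ times the relative state. For all causal linear protocols, with arbitrary memory and time variation, we prove that the worst-case mean square error at time $T$ is at least $e^{-T/\sigma^2}$, up to a factor polynomial in $N$ and $T/\sigma^2$. This holds even on the complete graph, where mere agreement is possible at a rate proportional to $N$.

Conversely, given a common clock and a spanning tree of maximum degree $\Delta$, linear protocols designed for the horizon $T$ attain every exponent below $1/[(\Delta+1)\sigma^2]$. Hence no network has an optimal exponent more than three times that of a path. On trees, the optimal exponent is determined within a factor of two and equals $(2+o(1))/(\Delta\sigma^2)$ for large $\Delta$. On bounded-degree graphs of diameter $D$, the optimal time for linear protocols to reach an error $\varepsilon\le N^{-32}$ is of order $\sigma^2(D+\log(1/\varepsilon))$. Finally, a single linear protocol with unbounded time-varying gains converges exponentially to the exact average, whereas no finite-dimensional linear time-invariant protocol can guarantee mean square convergence to it.

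**Index Terms:** Multi-agent system; Average consensus; Multiplicative noise; Convergence rate; Fundamental limitation.

## I. INTRODUCTION

When relative states are measured through fading channels or logarithmic quantizers, the measurement error shrinks as the agents approach each other. Ni and Li [2] and Li, Wu and Zhang [1] showed that a small constant gain then gives mean square (m. s.) consensus. For noise intensity $\sigma$ times the relative state, the admissible gains are exactly $0<k<N/[(N-1)\sigma^2]$ on every connected undirected graph [1]. Related work treats circulant networks [3], time-delays [4], random graphs [5] and fully distributed designs [6].

In [1], the agents converge to a random point whose expectation is the initial average. Its variance is reduced by lowering the gain, which slows the convergence. A related tension between speed and robustness appears in [3]. These results concern particular protocols, so they leave open which limitations are imposed by the measurements themselves.

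Exact averaging has been studied in other models. With persistent noises, decreasing gains or repeated transmissions give polynomially decaying errors [7], [8], and stochastic approximation is also used for fading channels in [9]. Exponential convergence is possible when the sender knows the error it introduces, as with quantization and compression [10], [11], or when the receiver recognizes lost packets [12]. Here neither agent is told the noise, and there is no separate communication channel. Lower bounds are known for noiseless algorithms without extra memory [13] and for channels of limited rate [14], [15]. To our knowledge, neither exponentially fast exact averaging nor a limit on its rate over all linear protocols has been established for the model of [1].

This note proves both. Let $R(\mathcal G)$ be the best m. s. error exponent of linear protocols on a graph $\mathcal G$, as defined in Section II. If $\mathcal G$ has a spanning tree of maximum degree $\Delta$, and $b$ is the largest number of bridges at one node, then
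$$
\frac1{\Delta+1}\le\sigma^2R(\mathcal G)\le\min\Big\{1,\frac2{b+1}\Big\}.
$$
The upper bound $1$ is the main result. It cannot be explained by counting links across cuts, since every cut of the complete graph has at least $N-1$ links. The obstruction is that an agent's state is both the signal it sends and the reference that sets the noise on everything it receives.

The proof combines a Cramér–Rao type inequality with an analogue of the cut-and-paste argument of communication complexity [18]. It uses a log-determinant potential of the kind familiar from least squares estimation [19]. Our protocols use successive refinement in the spirit of Schalkwijk and Kailath [16], pipelined as for cascaded channels in [17], and a shrinking scale as in [10].

We write $\mathbf 1$ for the all-ones vector, $\mathbf 1_U$ for the indicator vector of a set $U$, and $\|\cdot\|$ for the Euclidean norm. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. A bridge is an edge whose removal disconnects the graph. Logarithms are natural.

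## II. PROBLEM FORMULATION

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,N\}$, $N\ge2$, with neighbor sets $N_i$. The agents obey
$$
\dot x_i(t)=u_i(t),\qquad x_i(0)=\theta_i\in\mathbb R.
$$
Put $\bar\theta=\mathbf 1^T\theta/N$ and $\delta=\theta-\bar\theta\mathbf 1$. As in [1], agent $i$ knows its own state and receives $y_{ji}=x_j+f_{ji}(x_j-x_i)\xi_{ji}$ for $j\in N_i$. Equivalently, it observes $Y_{ji}(t)=\int_0^t(y_{ji}-x_i)\,dr$, where
$$
dY_{ji}=(x_j-x_i)\,dt+f_{ji}(x_j-x_i)\,dw_{ji}. \tag{1}
$$

**Assumption 2.1.** The functions $f_{ji}$ are Lipschitz and satisfy $|f_{ji}(z)|\le\sigma|z|$. The designer knows $\sigma>0$ but not the functions.

**Assumption 2.2.** The processes $w_{ji}(t)=\int_0^t\xi_{ji}\,dr$, one for each ordered pair of neighbors, are independent standard Brownian motions.

Both assumptions are in force throughout. A *linear protocol* is a rule under which
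$$
x_i(t)=\alpha_i(t)\theta_i+\sum_{j\in N_i}\int_0^th_{ji}(t,r)\,dY_{ji}(r),\qquad \alpha_i(0)=1, \tag{2}
$$
where $\alpha_i$ and $h_{ji}$ are deterministic, measurable and locally bounded. Picard iteration gives a unique solution of (1)–(2) with locally bounded second moments. The kernels may differ between agents and depend on the whole graph. By variation of constants, (2) covers linear dynamic controllers of any order with time-varying gains.

The worst-case error of a protocol is
$$
\mathcal E(T)=\sup_{f}\ \sup_{\theta\ne0}\ \frac{\mathbb E\|x(T)-\bar\theta\mathbf 1\|^2}{\|\theta\|^2}.
$$
Let $\mathcal E^*(T)$ be its infimum over linear protocols, which may be chosen for the given $T$. Define
$$
R(\mathcal G)=\limsup_{T\to\infty}\frac{-\log\mathcal E^*(T)}{T},\qquad
T^*(\varepsilon)=\inf\{T:\mathcal E^*(T)\le\varepsilon\}.
$$

**Remark 1.** Consider the protocol $dx_i=k\sum_{j\in N_i}dY_{ji}$ of [1], with $f_{ji}(z)=\sigma z$ and an admissible gain. Let $V=\sum_i\sum_{j\in N_i}\mathbb E(x_j-x_i)^2$. By Itô's formula, the m. s. disagreement decreases at rate $k(1-k\sigma^2(N-1)/N)V$, and the variance of the centroid increases at rate $k^2\sigma^2V/N^2$. The consensus value $x^*$ therefore satisfies
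$$
\mathbb E(x^*-\bar\theta)^2=\frac{k\sigma^2\|\delta\|^2}{N[N-(N-1)k\sigma^2]}.
$$
No choice of topology reduces this error.

We ask two questions. (i) Can another linear protocol remove the steady-state error and keep exponential convergence? (ii) How do the best possible rate and time depend on the graph?

## III. LIMITATIONS OF LINEAR PROTOCOLS

All lower bounds on the error already hold for $f_{ji}(z)=\sigma z$. The theorems are proved in the Appendix.

**Theorem 3.1 (Speed limit theorem).** Let $b$ be the largest number of bridges at one node of $\mathcal G$, and let $\rho=\min\{1,2/(b+1)\}$. Every linear protocol satisfies
$$
\mathcal E(T)\ge\frac{\exp(-\rho T/\sigma^2)}{400\,N^7(1+T/\sigma^2)^3},\qquad T\ge0. \tag{3}
$$
In particular, $R(\mathcal G)\le1/\sigma^2$ for every graph.

**Remark 2.** On the complete graph, the optimal constant gain of [1] makes the m. s. disagreement decay at rate $N^2/[2(N-1)\sigma^2]$. Agreement can thus be faster than averaging by a factor of order $N$.

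The intuition is as follows. A link measures precisely only when its endpoints display nearly the same linear function of $\theta$. A group of $r$ such agents can refine that one function at a rate of at most about $r/\sigma^2$. Averaging by a linear protocol forces the network to refine $N$ independent functions.

**Remark 3.** Theorem 3.1 extends to smooth nonlinear controllers by linearization, as in [13]. Suppose
$$
d\chi_i=F_i(t,\chi_i)\,dt+\sum_{j\in N_i}G_{ji}(t,\chi_i)\,dY_{ji},
$$
where $x_i$ is a component of $\chi_i$, the initial state $\chi_i(0)$ is linear in $\theta_i$, the coefficients are $C^1$, and $F_i(t,0)=0$. The solution started from $\varepsilon\theta$, divided by $\varepsilon$, converges in probability to that of the linearized protocol. Fatou's lemma then gives (3). General nonlinear protocols are not covered. They could, for example, read $|f_{ji}(x_j-x_i)|$ from the quadratic variation of $Y_{ji}$.

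**Theorem 3.2.** Suppose $\mathcal G$ has maximum degree $d$ and diameter $D$. If $T\le\sigma^2D/(4d)$, then every linear protocol has $\mathcal E(T)\ge1/(4N^3)$.

Call a protocol *finite-dimensional time-invariant* if $h_{ji}(t,r)=h_{ji}(t-r)$ and all $\alpha_i$, $h_{ji}$ are impulse responses of finite-dimensional linear time-invariant systems.

**Theorem 3.3.** Let $f_{ji}(z)=\sigma z$. No finite-dimensional time-invariant linear protocol gives $x(t)\to\bar\theta\mathbf 1$ in mean square for all $\theta$.

## IV. EXACT AVERAGING AT AN EXPONENTIAL RATE

Fix a rooted spanning tree with maximum degree $\Delta$ and height $H$. Color its edges with $\Delta$ colors so that adjacent edges have different colors. Let $n_i$ be the size of the subtree rooted at $i$, and let $\mu_i$ be the average of $\theta$ over that subtree.

For each child $j$, agent $i$ stores an estimate $c_j$ of $\mu_j$, initially $c_j=\theta_i$. Its own estimate of $\mu_i$ is
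$$
a_i=\frac1{n_i}\Big(\theta_i+\sum_{j\text{ child of }i}n_jc_j\Big). \tag{4}
$$
We say that $i$ *follows* $j$ when $u_i=\sigma^{-2}(y_{ji}-x_i)$. An agent *moves* to a point by traveling there at constant velocity and ignoring its measurements. Agents with no assigned task stay at rest.

The protocol has an integer parameter $L$ and a parameter $\gamma\in(0,1/2)$. Each move takes time $\gamma\sigma^2$.

1. *Aggregation.* Perform $L$ cycles. At the start of a cycle, compute and freeze all $a_i$. Then treat the colors in turn. On every edge of the current color, the child $j$ moves to $a_j$ while its parent moves to $c_j$. The parent then follows $j$ for time $\sigma^2$ and stores its final state as the new $c_j$.
2. *Broadcast.* The root moves to its updated estimate (4), while every other agent returns to its initial state. All non-root agents then follow their parents simultaneously for time $L\sigma^2$.

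Each target point of agent $i$ is $\theta_i$ plus a linear function of its observations $Y_{ji}$. The controls therefore need only relative measurements.

**Theorem 4.1.** For every $T$ and $\gamma\in(0,1/2)$, there is a choice of $L$ such that, for all admissible $f$ and all $\theta$,
$$
\mathbb E\|x(T)-\bar\theta\mathbf 1\|^2\le9N\Big(\frac{22}\gamma\Big)^H\exp\Big\{-\frac{(1-2\gamma)T}{(\Delta+1)\sigma^2}\Big\}\|\delta\|^2. \tag{5}
$$
Hence $R(\mathcal G)\ge1/[(\Delta+1)\sigma^2]$.

For large $\Delta$, the exponent can be almost doubled. Both ends of an edge follow each other, and the children later report their displacements in parallel. This variant also uses the agents' knowledge of their own states.

**Theorem 4.2.** If $\mathcal G$ has a spanning tree of maximum degree $\Delta>10$, then
$$
\sigma^2R(\mathcal G)\ge\frac{\log(\Delta/10)}{(\Delta/2+1)\log\Delta+2\Delta+1}.
$$

**Corollary 4.1.**

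(i) If $\mathcal G$ has a Hamiltonian path, then $1/3\le\sigma^2R(\mathcal G)\le1$.

(ii) If $\mathcal G$ is a tree of maximum degree $\Delta$, then $1/(\Delta+1)\le\sigma^2R(\mathcal G)\le2/(\Delta+1)$. Moreover, uniformly over such trees,
$$
R(\mathcal G)=\frac{2+O(1/\log\Delta)}{\Delta\sigma^2}\qquad\text{as }\Delta\to\infty.
$$

**Proof.** Combine Theorems 3.1, 4.1 and 4.2. In (i) there is a spanning tree with $\Delta\le2$, and in (ii) we have $b=\Delta$. ∎

**Corollary 4.2.** If $\mathcal G$ has maximum degree $d$ and diameter $D$, and $0<\varepsilon\le N^{-32}$, then
$$
\frac1{4d+8}\le\frac{T^*(\varepsilon)}{\sigma^2\big(D+\log(1/\varepsilon)\big)}\le9(d+1).
$$

**Proof.** Theorem 3.2 gives $T^*(\varepsilon)\ge\sigma^2D/(4d)$. Since $400N^7\le N^{16}\le\varepsilon^{-1/2}$ and $(1+t)^3\le e^{3t}$, inequality (3) gives $T^*(\varepsilon)\ge\sigma^2\log(1/\varepsilon)/8$. These two bounds give the left inequality. For the right one, apply (5) to a breadth-first tree with $\gamma=1/4$, using $\Delta\le d$, $H\le D$ and $9N\le1/\varepsilon$. ∎

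**Remark 4.** The algebraic connectivity is of order $N^{-2}$ for a path and equals $N$ for the complete graph. Their optimal averaging exponents nevertheless differ by a factor of at most three. Similarly, every connected unit disk graph on distinct points in the plane has $1/7\le\sigma^2R(\mathcal G)\le1$, because a Euclidean minimum spanning tree has maximum degree at most six.

The preceding protocols control the error at a prescribed time. Restarting the first one on shrinking scales makes the whole trajectory converge.

**Theorem 4.3.** There is a linear protocol on $[0,\infty)$, using only relative measurements and finitely many stored numbers per agent, such that for all admissible $f$ and all $\theta$,
$$
\mathbb E\|x(t)-\bar\theta\mathbf 1\|^2\le Ce^{-ct}\|\delta\|^2,\qquad t\ge0.
$$
The constants $C,c>0$ depend only on $\mathcal G$ and $\sigma$. Moreover, $x(t)\to\bar\theta\mathbf 1$ exponentially fast almost surely.

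The gains of this protocol are unbounded as $t\to\infty$, and we do not claim that $c$ reaches the exponent of Theorem 4.1. For two agents, that exponent is exactly optimal.

**Theorem 4.4.** If $N=2$, then $R(\mathcal G)=1/(2\sigma^2)$.

## V. CONCLUDING REMARKS

The steady-state error caused by relative-state-dependent noises is unavoidable for finite-dimensional linear time-invariant protocols, but time variation removes it at an exponential rate. For linear protocols that rate never exceeds $1/\sigma^2$, and a spanning tree of bounded degree suffices to come within a constant factor of it.

Several questions remain open. Our results place $\sup_{\mathcal G}\sigma^2R(\mathcal G)$ in $[1/2,1]$ without determining it. The bounds need not match on graphs that have few bridges but no spanning tree of small degree. Our protocols also require a common clock and a precomputed tree, and it would be useful to remove these requirements.

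## APPENDIX

Measuring time in units of $\sigma^2$ and dividing $Y_{ji}$ by $\sigma^2$, we assume $\sigma=1$.

For Theorems 3.1, 3.2 and 4.4, fix a linear protocol and take $f_{ji}(z)=z$. Let $\theta$ be a standard Gaussian vector independent of the noises. To avoid division by zero, replace the noise in (1) by
$$
dn_{ji}=(x_j-x_i)\,dw_{ji}+\sqrt\eta\,dw'_{ji},
$$
where $\eta>0$ and the $w'_{ji}$ are further independent Brownian motions. For this system, put $\bar{\mathcal E}=\mathbb E\|x(T)-\bar\theta\mathbf 1\|^2$.

By linearity, the replacement changes $x$ by $\sqrt\eta$ times a fixed square-integrable process. Hence $\lim_{\eta\to0}\bar{\mathcal E}\le N\mathcal E(T)$, and it suffices to bound $\bar{\mathcal E}$ from below uniformly in $\eta$.

For nodes $i$ and edges $\{i,j\}$, define
$$
\psi_i(t)=\mathbb E[x_i(t)\theta]\in\mathbb R^N,\qquad p_{ij}(t)=\mathbb E(x_i(t)-x_j(t))^2+\eta,
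$$
$$
Q_{ij}(t)=\int_0^t\frac{\psi_i\psi_i^T+\psi_j\psi_j^T}{p_{ij}}\,dr.
$$
Bessel's inequality gives $\|\psi_i-\psi_j\|^2\le p_{ij}$.

**Lemma A.1.** Let $v\in\mathbb R^N$, let $\nu_{ji}$ be bounded measurable deterministic functions, and set
$$
S=v^T\theta+\sum_i\sum_{j\in N_i}\int_0^t\frac{\nu_{ji}}{p_{ij}}\,dn_{ji}.
$$
Then $\mathbb ES^2=\|v\|^2+\sum_i\sum_{j\in N_i}\int_0^t\nu_{ji}^2/p_{ij}\,dr$ and $\mathbb E[S\theta]=v$. The functions $\varphi_i(\tau)=\mathbb E[Sx_i(\tau)]$, $\tau\le t$, form the unique bounded solution of
$$
\varphi_i(\tau)=\alpha_i(\tau)v_i+\sum_{j\in N_i}\int_0^\tau h_{ji}(\tau,r)(\varphi_j-\varphi_i+\nu_{ji})(r)\,dr. \tag{A.1}
$$

**Proof.** The martingales $n_{ji}$ are mutually orthogonal, are orthogonal to $\theta$, and satisfy $\mathbb E\,d\langle n_{ji}\rangle=p_{ij}\,dt$. Itô's isometry gives the moment formulas. Multiplying (2) by $S$ and taking expectations gives (A.1). Uniqueness follows from Gronwall's inequality. ∎

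The next lemma pastes together differently scaled copies of one noiseless trajectory.

**Lemma A.2.** For all $v,s\in\mathbb R^N$ and $t\le T$, there is a random variable $S$ such that, for every $i$,
$$
\mathbb E[Sx_i(t)]=s_iv^T\psi_i(t),\qquad\mathbb E[S\theta_i]=s_iv_i,
$$
and
$$
\mathbb ES^2=C_t(s,v):=\sum_is_i^2v_i^2+\sum_{\text{edges }\{i,j\}}(s_i-s_j)^2\,v^TQ_{ij}(t)v.
$$
Consequently,
$$
(v^T\psi_i(t))^2\le p_{ij}(t)\,C_t(s,v)\qquad\text{if }j\in N_i,\ s_i=1,\ s_j=0, \tag{A.2}
$$
and, for every proper subset $U$ of the nodes,
$$
(\mathbf 1_U^Tv)^2\le N^2\bar{\mathcal E}\,C_T(\mathbf 1_U,v). \tag{A.3}
$$

**Proof.** The functions $\phi_i=v^T\psi_i$ solve (A.1) with $\nu=0$. Apply Lemma A.1 with the vector $(s_iv_i)_i$ and with $\nu_{ji}=(s_i-s_j)\phi_j$. Since
$$
s_j\phi_j-s_i\phi_i+\nu_{ji}=s_i(\phi_j-\phi_i),
$$
the solution of (A.1) is $\varphi_i=s_i\phi_i$. This proves the three identities. The Cauchy–Schwarz inequality applied to $\mathbb E[S(x_i(t)-x_j(t))]$ gives (A.2). Applied to $\mathbb E[S(\bar\theta-x_l(T))]$ with $l\notin U$, it gives (A.3). ∎

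**Proof of Theorem 3.1.** We treat two partitions of the nodes into $m$ blocks, each with an associated number $M$.

* *Case I.* The blocks are singletons, and $m=M=N$.
* *Case II.* A node $o$ meets $b\ge1$ bridges. The blocks are the components left after deleting these bridges, so $m=b+1$. We set $M=2$.

Let $F$ be the set of edges joining different blocks. Put
$$
\beta=\frac1{1+T},\qquad K=\frac{128N^4}{\beta^3},\qquad A(t)=KI_N+\sum_{\{i,j\}\in F}Q_{ij}(t).
$$

*Step 1: a small error forces a large determinant.* For each block $U$, we have $C_T(\mathbf 1_U,v)\le v^TA(T)v$. By (A.3), the unit vector $u=\mathbf 1_U/\sqrt{|U|}$ satisfies
$$
u^TA(T)^{-1}u=\sup_{v\ne0}\frac{(u^Tv)^2}{v^TA(T)v}\le N^2\bar{\mathcal E}.
$$
Extend these $m$ orthonormal vectors to an orthonormal basis. Since $KA(T)^{-1}\le I_N$, Hadamard's inequality gives
$$
\det\big(KA(T)^{-1}\big)\le(KN^2\bar{\mathcal E})^m. \tag{A.4}
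$$

*Step 2: reduction to clusters.* Write $\|y\|_*^2=y^TA(t)^{-1}y$ and $\ell_i=\|\psi_i(t)\|_*^2$. For almost every $t$,
$$
\frac d{dt}\log\det A=\sum_{\{i,j\}\in F}\frac{\ell_i+\ell_j}{p_{ij}}. \tag{A.5}
$$
Fix such a $t$. Call an edge of $F$ *tight* if its term in (A.5) is at least $\beta/N^2$. The other edges contribute at most $\beta/2$ in total. A *cluster* is a connected component, with at least two nodes, of the graph of tight edges.

Consider one cluster, and let $\ell=\ell_k>0$ be the largest $\ell_i$ in it. On each of its tight edges,
$$
\|\psi_i-\psi_j\|_*^2\le\frac{p_{ij}}K\le\frac{2N^2\ell}{\beta K}=\Big(\frac\beta{8N}\Big)^2\ell.
$$
Thus $\|\psi_i-\psi_k\|_*\le\beta\sqrt\ell/8$ throughout the cluster.

Choose $v=A^{-1}\psi_k/\sqrt\ell$ and put $\omega_{ij}=v^TQ_{ij}v$. Since $v^TAv=1$,
$$
\|v\|^2\le1/K,\qquad\sum_{\{i,j\}\in F}\omega_{ij}\le1. \tag{A.6}
$$
For every $i$ in the cluster, $v^T\psi_i\ge(1-\beta/8)\sqrt\ell$. Hence $\ell_i\le\ell\le(1+\beta/3)(v^T\psi_i)^2$.

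Let $(i,j)$ be an ordered tight edge of the cluster. For any $s\in[0,1]^N$ with $s_i=1$ and $s_j=0$, inequality (A.2) now gives
$$
\frac{\ell_i}{p_{ij}}\le\Big(1+\frac\beta3\Big)\Big(\frac1K+W(s)\Big),\qquad W(s)=\sum_{\text{edges }\{l,l'\}}(s_l-s_{l'})^2\omega_{ll'}. \tag{A.7}
$$

*Step 3: choice of $s$.* In Case I, set all remaining coordinates of $s$ to $1/2$. Suppose the cluster has $r$ nodes, and sum $W(s)$ over all $r(r-1)$ ordered pairs $(i,j)$ in it.

* An edge with both ends in the cluster receives the coefficient $2+4(r-2)/4=r$.
* An edge with exactly one end in the cluster receives $2(r-1)/4\le r$.
* Every other edge receives zero.

By (A.6), the sum is at most $r$. The clusters are disjoint, so the total over all clusters is at most $N=M$.

In Case II, every edge of $F$ contains $o$, so there is at most one cluster. Let $s$ be the indicator of the side of the bridge $\{i,j\}$ that contains $i$. Then $W(s)=\omega_{ij}$, and the sum over ordered tight edges is at most $2=M$.

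In both cases, (A.5) and (A.7), together with $M\ge2$, yield
$$
\frac d{dt}\log\det A\le\frac\beta2+\Big(1+\frac\beta3\Big)\Big(\frac{N^2}K+M\Big)\le(1+\beta)M.
$$

*Step 4: conclusion.* Integrate from $A(0)=KI_N$ and use (A.4). Since $\beta TM/m\le1$,
$$
\bar{\mathcal E}\ge\frac{e^{-(1+\beta)MT/m}}{KN^2}\ge\frac{e^{-MT/m}}{128e\,N^6(1+T)^3}.
$$
Let $\eta\to0$ and divide by $N$. The two cases together give (3). ∎

**Proof of Theorem 3.2.** Choose nodes $o,k$ at distance $D$. Put $v=\mathbf 1_{\{o\}}$ and $g_i(t)=C_t(\mathbf 1_{\{i\}},v)$. By (A.2),
$$
\dot g_i=\sum_{j\in N_i}\frac{(v^T\psi_i)^2+(v^T\psi_j)^2}{p_{ij}}\le\sum_{j\in N_i}(g_i+g_j).
$$
The functions $\exp\{4dt-\operatorname{dist}(o,i)\}$ form a supersolution of this cooperative system and dominate $g_i$ at $t=0$. Therefore $g_k(T)\le1$.

Lemma A.2 with $s=\mathbf 1_{\{k\}}$ gives $\mathbb E[S(x_k(T)-\bar\theta)]=v^T\psi_k(T)$, so $|v^T\psi_k(T)|\le\bar{\mathcal E}^{1/2}$. On the other hand,
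$$
|v^T\psi_k(T)-1/N|=\big|\mathbb E[\theta_o(x_k(T)-\bar\theta)]\big|\le\bar{\mathcal E}^{1/2}.
$$
Thus $\bar{\mathcal E}\ge1/(4N^2)$, which proves the theorem. ∎

**Proof of Theorem 3.3.** Here $\theta$ is deterministic and $\eta=0$. Suppose that m. s. convergence holds for every $\theta$. Hats denote Laplace transforms, all of which are rational. Define the strictly proper matrix $B(s)$ by $(By)_i=\sum_{j\in N_i}\hat h_{ji}(y_j-y_i)$, and let $P_i$ be the $i$th column of $(I_N-B)^{-1}$.

Let $\phi^l$ be the mean response to $\theta=\mathbf 1_{\{l\}}$. Then $\hat\phi^l=P_l\hat\alpha_l$, and convergence of the mean implies
$$
s\hat\phi^l(s)\to\mathbf 1/N\qquad\text{as }s\downarrow0. \tag{A.8}
$$
The impulse response $g_{ji}$ from the noise on link $(j,i)$ to $x$ has transform $P_i\hat h_{ji}$. By Itô's isometry,
$$
\mathbb E\|x(t)-\mathbb Ex(t)\|^2=\sum_i\sum_{j\in N_i}\int_0^t\|g_{ji}(t-r)\|^2\,\mathbb E(x_j(r)-x_i(r))^2\,dr.
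$$
For $\theta=\mathbf 1_{\{i\}}$, the last expectation is at least $1/2$ on some interval $[0,r_0]$. Hence $\int_{t-r_0}^t\|g_{ji}\|^2\,dr\to0$, which implies $s\hat g_{ji}(s)\to0$ as $s\downarrow0$. So $P_i\hat h_{ji}$ has no pole at zero. Comparison with (A.8) for $l=i$ gives $\hat h_{ji}/\hat\alpha_i=O(s)$.

By (A.8), the differences $\hat\phi^l_j-\hat\phi^l_i$ also have no pole at zero. Taking means in (2), we obtain
$$
\hat\phi^i_i=\hat\alpha_i\,(1+O(s)),\qquad\hat\phi^l_i=\hat\alpha_i\,O(s)\quad(l\ne i).
$$
Thus $\hat\phi^l_i/\hat\phi^i_i\to0$, whereas (A.8) says that this ratio tends to one. ∎

For the constructions, we return to (1) with deterministic $\theta$ and arbitrary admissible $f$.

**Lemma A.3.** Let $\mu$ be square-integrable and determined before the time interval under consideration. While $i$ follows $j$,
$$
\frac d{dt}\mathbb E(x_i-\mu)^2\le\mathbb E(x_j-\mu)^2-\mathbb E(x_i-\mu)^2. \tag{A.9}
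$$
If the root rests and all other agents follow their parents on $[0,\tau]$, then for $0<\gamma<1$,
$$
\mathbb E(x_i(\tau)-\mu)^2\le\mathbb E(x_{\rm root}-\mu)^2+\gamma^{-H}e^{-(1-\gamma)\tau}\max_l\mathbb E(x_l(0)-\mu)^2. \tag{A.10}
$$

**Proof.** The drift of $(x_i-\mu)^2$ is at most
$$
2(x_i-\mu)(x_j-x_i)+(x_j-x_i)^2=(x_j-\mu)^2-(x_i-\mu)^2.
$$
This gives (A.9). The right side of (A.10), with $H$ replaced by the depth of $i$, is a supersolution of (A.9). Induction on the depth proves (A.10). ∎

**Lemma A.4.** Suppose that, for some $q\in(0,1)$, each cycle updates every stored estimate so that
$$
\mathbb E(c_j^{\rm new}-\mu_j)^2\le q\,\mathbb E(c_j-\mu_j)^2+8\,\mathbb E(a_j-\mu_j)^2. \tag{A.11}
$$
Then, for $0<\gamma<1$, after $L$ cycles all $\mathbb E(c_j-\mu_j)^2$ and $\mathbb E(a_i-\mu_i)^2$ are at most
$$
2\Big(\frac8{\gamma q}\Big)^H\big(q(1+\gamma)\big)^L\|\delta\|^2. \tag{A.12}
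$$

**Proof.** Let $B_l$ be the maximum of $\mathbb E(c_j-\mu_j)^2$ over nodes $j$ of depth $l$, with $B_{H+1}=0$. Initially $B_l\le2\|\delta\|^2$.

By (4), $a_i-\mu_i=\sum_j(n_j/n_i)(c_j-\mu_j)$, and the weights sum to less than one. Hence $\mathbb E(a_i-\mu_i)^2\le B_{l+1}$ for $i$ of depth $l$, and $B_l^{\rm new}\le qB_l+8B_{l+1}$. Each cycle therefore multiplies $\max_l(8/(\gamma q))^lB_l$ by at most $q(1+\gamma)$. ∎

**Proof of Theorem 4.1.** Take $L=\lfloor T/((\Delta+1)(1+\gamma))\rfloor$. If $L=0$, the agents stay at rest and (5) is immediate. Otherwise the protocol ends by time $L\Delta(1+\gamma)+\gamma+L\le T$, and the agents then rest.

By (A.9), condition (A.11) holds with $q=1/e$. Combining (A.12) with (A.10) for $\mu=\bar\theta$ and $\tau=L$ gives
$$
\mathbb E\|x(T)-\bar\theta\mathbf 1\|^2\le3N(22/\gamma)^He^{-(1-\gamma)L}\|\delta\|^2.
$$
Since $(1-\gamma)/(1+\gamma)\ge1-2\gamma$ and $3e<9$, inequality (5) follows. ∎

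**Proof of Theorem 4.2.** We change the aggregation cycle. On each edge of the current color, the child $j$ and its parent $i$ again start from $a_j$ and $c_j$. They now follow *each other* for time $\frac12\log\Delta$. Their difference $z=x_j-x_i$ satisfies
$$
\frac d{dt}\mathbb Ez^2\le-4\,\mathbb Ez^2+2\,\mathbb Ez^2,
$$
so $\|z(t)\|_{L^2}\le e^{-t}\|a_j-c_j\|_{L^2}$. The parent stores its final state $\tilde c_j$. The child stores $d_j=a_j-x_j$, evaluated at the same final time. By Itô's isometry,
$$
\|d_j\|_{L^2}\le\int\|z\|_{L^2}\,dt+\Big(\int\|z\|_{L^2}^2\,dt\Big)^{1/2}\le2\|a_j-c_j\|_{L^2}.
$$

After all colors have been treated, there are two reporting periods of length $\Delta$. In the first, each agent $j$ of odd depth rests at $d_j$, and all agents of even depth rest at $0$. In the second the parities are exchanged, and the root stays at $0$.

A parent $i$ divides the increment of $Y_{ji}$ over its child's period by $\Delta$. This gives a conditionally unbiased estimate $\tilde d_j$ with $\mathbb E(\tilde d_j-d_j)^2\le\mathbb Ed_j^2/\Delta$. The parent sets $c_j^{\rm new}=\tilde c_j+\tilde d_j$. Then $a_j-c_j^{\rm new}$ is the orthogonal sum of the final value of $z$ and $d_j-\tilde d_j$, so
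$$
\mathbb E(c_j^{\rm new}-a_j)^2\le\frac5\Delta\,\mathbb E(c_j-a_j)^2.
$$
It follows that
$$
\|c_j^{\rm new}-\mu_j\|_{L^2}\le\sqrt{5/\Delta}\,\|c_j-\mu_j\|_{L^2}+2\|a_j-\mu_j\|_{L^2}.
$$
Thus (A.11) holds with $q=10/\Delta$.

Allow total time one per cycle for the moves. Perform $L$ cycles, followed by a broadcast of length $L\log\Delta$. The total time is $L[(\Delta/2+1)\log\Delta+2\Delta+1]+O(1)$. Apply (A.10) and (A.12), let $L\to\infty$, and then let $\gamma\to0$. ∎

**Proof of Theorem 4.3.** Put $\varepsilon_k=2^{1-2^k}$ and $\kappa_k=\varepsilon_{k+1}/3$. We construct rounds $k=0,1,\dots$ whose initial states satisfy
$$
\|x^k-\bar\theta\mathbf 1\|_{L^2}\le\varepsilon_k\|\delta\|. \tag{A.13}
$$
This holds for $x^0=\theta$. Round $k$ has three steps.

1. The root rests and the other agents follow their parents. By (A.10) with $\mu=x^k_{\rm root}$, after a deterministic time $O(2^k)$ the state $y$, with average $\bar y$, satisfies $\|y-\bar y\mathbf 1\|_{L^2}\le\kappa_k\varepsilon_k\|\delta\|$.

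2. The agents move in unit time to $(1-\varepsilon_k)y+\varepsilon_k\theta$. The disagreement of this vector has $L^2$ norm at most $2\varepsilon_k\|\delta\|$. From there they run the protocol of Theorem 4.1 with $\gamma=1/4$, for a time $O(2^k)$ that makes the coefficient in (5) at most $\kappa_k^2$. By conditioning on the starting point, the resulting state $y'$ satisfies
$$
\big\|y'-\big((1-\varepsilon_k)\bar y+\varepsilon_k\bar\theta\big)\mathbf 1\big\|_{L^2}\le2\kappa_k\varepsilon_k\|\delta\|.
$$

3. The agents move in unit time to $x^{k+1}=\big(y'-(1-\varepsilon_k)y\big)/\varepsilon_k$.

The two estimates give $\|x^{k+1}-\bar\theta\mathbf 1\|_{L^2}\le3\kappa_k\|\delta\|$, which is (A.13) for $k+1$. The targets in steps 2 and 3 are affine combinations of an agent's own earlier states, so relative measurements suffice.

By (A.9), (A.10) and (A.12), the $L^2$ error is $O(\varepsilon_k\|\delta\|)$ throughout round $k$, with a constant independent of $k$. That round ends by time $O(2^k)$, which proves the m. s. bound.

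Each unit time interval contains a bounded number of straight moves and periods of following with unit gain. Doob's inequality therefore gives
$$
\mathbb E\sup_{n\le t\le n+1}\|x(t)-\bar\theta\mathbf 1\|^2\le C'e^{-cn}\|\delta\|^2.
$$
Almost sure exponential convergence follows from the Borel–Cantelli lemma. ∎

**Proof of Theorem 4.4.** Theorem 4.1 gives $R(\mathcal G)\ge1/2$. For the converse, use the setting of Lemma A.1 with $z=x_2-x_1$, $p=p_{12}$ and $K=1+T$. Define $g$, $S$ and $J_1$ by
$$
g(t)=\alpha_2(t)-\int_0^th_{12}(t,r)g(r)\,dr,\qquad S=\theta_2-\int_0^t\frac gp\,dn_{21},\qquad J_1(t)=K+\int_0^t\frac{g^2}p\,dr.
$$
For this $S$, the solution of (A.1) is $(\varphi_1,\varphi_2)=(0,g)$. Thus $g(t)=\mathbb E[Sz(t)]$.

Let $\Pi_1$ be the orthogonal projection in $L^2$ onto the integrals of deterministic functions against $n_{21}$ over $[0,T]$. The Cauchy–Schwarz inequality gives
$$
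g^2\le\big(p/K+\|\Pi_1z\|_{L^2}^2\big)J_1.
$$
For $t=T$ we also have $\mathbb E[S(\bar\theta-x_1(T))]=1/2$, so $4\bar{\mathcal E}J_1(T)\ge1$.

Exchanging the agents defines $J_2$ and $\Pi_2$ with the same properties. The ranges of $\Pi_1$ and $\Pi_2$ are orthogonal, so
$$
\frac d{dt}\log(J_1J_2)\le\frac2K+\frac{\|\Pi_1z\|_{L^2}^2+\|\Pi_2z\|_{L^2}^2}p\le\frac2K+1.
$$
Hence $J_1(T)J_2(T)\le K^2e^{T+2}$ and $\bar{\mathcal E}\ge e^{-T/2-1}/(4K)$. This proves $R(\mathcal G)\le1/2$. ∎
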